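# TOLERANCE THRESHOLDS FOR SMOOTH AND NONSMOOTH EQUALITY CONSTRAINTS IN THE APPROXIMATE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Approximate Maximum Principle for Euler approximations with step $h$, endpoint equality constraints are relaxed by a tolerance $\delta$ with $\delta/h\to\infty$. We determine how far this requirement can be lowered. We consider proper sequences of optimal controls in state dimension $n\ge q+2$, and we scale the $q$ constraints so that one needle variation changes each of them by at most $(1+o(1))h$. For smooth constraints, the critical value of $\delta/h$ is exactly an extremal lattice covering radius, of order $\sqrt q$. For Lipschitz constraints, with transversality expressed by the limiting subdifferential, it equals $1/2$ if $q=1$ and $1$ if $q=2$. If $q\ge3$, it lies between $(n-q-2)/2$ and $n/2$, and so is unbounded in the state dimension. The last lower bound comes from an explicit example built on the Hopf map. Convexifying the transversality condition restores a bound independent of $n$.

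**Mathematics Subject Classification.** 49K15, 49M25, 49J52, 11H31.

**Keywords and phrases.** Discrete approximations, maximum principles, equality constraints, covering radius, linear openness.

## 1. Introduction

The Pontryagin Maximum Principle [11] requires no convexity of the velocity sets in the problem

$$
(P)\quad\begin{cases}\text{minimize }\varphi_0(x(t_1))\ \text{ subject to}\\ \dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(t),\quad x(t_0)=x_0\in\mathbb R^n,\\ \varphi_i(x(t_1))\le0,\quad i=1,\dots,l,\\ g(x(t_1))=0\in\mathbb R^q.\end{cases}
$$

In discrete time, its exact analog generally fails without convexity. Consider the Euler approximations

$$
(P_N)\quad\begin{cases}\text{minimize }\varphi_0(x_N(t_1))\ \text{ subject to}\\ x_N(t+h_N)=x_N(t)+h_Nf(x_N(t),u_N(t),t),\quad x_N(t_0)=x_0,\\ u_N(t)\in U(t),\quad t\in T_N:=\{t_0,t_0+h_N,\dots,t_1-h_N\},\\ \varphi_i(x_N(t_1))\le0,\quad i=1,\dots,l,\\ |g_j(x_N(t_1))|\le\delta_{jN},\quad j=1,\dots,q,\end{cases}
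$$

where $h_N:=(t_1-t_0)/N$. The *Approximate Maximum Principle* (AMP) says that their optimal controls maximize the Hamilton–Pontryagin function $H(x,p,u,t):=\langle p,f(x,u,t)\rangle$ up to an error that tends to zero.

Gabasov and Kirillova [4] proved such a result for smooth problems with a free endpoint. Mordukhovich [7], [8, Section 6.4] treated smooth endpoint constraints. He assumed that the optimal controls are *proper* and that $\delta_N:=\min_j\delta_{jN}$ satisfies the *consistency condition*

$$\delta_N/h_N\to\infty.\tag{1.1}$$

Mordukhovich and Shvartsman showed in [9] that the direct subdifferential extension of this theorem is false. In [10] they obtained a nonsmooth AMP by evaluating the transversality condition at a limit of the optimal endpoints. There each $\varphi_i$ is the sum of a convex and a strictly differentiable function, $g$ is strictly differentiable, and the tolerance is a fixed positive number. Whether (1.1) suffices for that form of the AMP was left open in [10, Remark 3.2]. Section 5 of [10] shows that tolerances which are zero, or decrease too quickly, do not suffice.

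Our goal is to find where the AMP ceases to hold. It is reasonable to expect the answer at the scale $h_N$, since rounding a relaxed control produces errors of this order under suitable assumptions [13]. The issue is the critical value of $\delta_N/h_N$ and its dependence on the size of the problem. Under the assumptions and normalization of Section 3, and for $n\ge q+2$, we obtain the following.

| Equality constraints | Critical value of $\delta_N/h_N$ |
|---|---|
| smooth | a covering radius $\alpha_q$, of order $\sqrt q$ |
| Lipschitz, $q=1$ | $1/2$ |
| Lipschitz, $q=2$ | $1$ |
| Lipschitz, $q\ge3$ | between $(n-q-2)/2$ and $n/2$ |

Thus the question in [10] has a positive answer, and for smooth constraints (1.1) is more than is needed. For three Lipschitz constraints, however, no weaker condition on $\{\delta_N\}$ works in all state dimensions.

Section 2 collects the tools, and Section 3 states the results. Section 4 proves the upper bounds by reducing them to rounding problems. Section 5 constructs the counterexamples. Section 6 treats the convexified transversality condition.

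## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. Inequalities between vectors are componentwise.

Let $\psi$ be locally Lipschitz. A *Fréchet subgradient* of $\psi$ at $x$ is a vector $\xi$ with $\psi(x')\ge\psi(x)+\langle\xi,x'-x\rangle+o(|x'-x|)$. The *limiting subdifferential* $\partial\psi(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. We use the following facts from [8, 12].

- The mapping $\partial\psi$ has nonempty values, is locally bounded, and has closed graph. It reduces to the gradient for strictly differentiable functions and to the usual subdifferential for convex ones.
- One has $\partial(\psi_1+\psi_2)\subset\partial\psi_1+\partial\psi_2$.
- If $\Phi$ is $C^1$, then $\partial(\psi\circ\Phi)(x)\subset\nabla\Phi(x)^T\partial\psi(\Phi(x))$. If $\psi$ is $C^1$ and $\Phi$ is Lipschitz, then $\partial(\psi\circ\Phi)(x)=\partial\langle w,\Phi\rangle(x)$ with $w=\nabla\psi(\Phi(x))$.
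- If $x$ minimizes $\psi$ on a closed convex set, then $-\partial\psi(x)$ meets the normal cone to that set at $x$.

Let $X,Y$ be subsets of Euclidean spaces. We call $\Gamma\colon X\to Y$ *linearly open* if there is $M$ such that, for each $x\in X$, every $y\in Y$ sufficiently close to $\Gamma(x)$ has a preimage within distance $M|y-\Gamma(x)|$ of $x$. This is a pointwise form of the property defining Lipschitz quotient maps [2]. It holds for bi-Lipschitz bijections and is preserved by composition.

If $\Gamma\colon\mathbb R^d\to\mathbb R^q$ is Lipschitz and linearly open, then

$$|\xi|\ge|\nu|/M\quad\text{for all }\xi\in\partial\langle\nu,\Gamma\rangle(x).\tag{2.1}$$

For Fréchet subgradients, this follows by testing the definition on preimages of $\Gamma(x)-s\nu$ as $s\downarrow0$. The general case follows by passing to the limit.

The *covering radius* of a full-rank lattice $\Lambda$ in a given norm is $\max_x\operatorname{dist}(x,\Lambda)$. Let $\alpha_q$ be the supremum of the covering radii, in the norm $\|\cdot\|_\infty$, of lattices in $\mathbb R^q$ having a basis in $[-1,1]^q$. Constants of this type are studied in [1]. The following estimates are standard.

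**Lemma 2.1** (size of $\alpha_q$). *We have $\alpha_1=1/2$, $\alpha_2=1$, and $\sqrt{q/8}\le\alpha_q\le C\sqrt q$ with an absolute constant $C$.*

*Proof.* Rounding coordinates in the basis gives $\alpha_q\le q/2$. Equality holds for $\mathbb Z$, and for the lattice generated by $(1,1)$ and $(1,-1)$, whose distance from $(1,0)$ is $1$.

Comparing volumes shows that the covering radius $\mu$ satisfies $(2\mu)^q\ge\det\Lambda$. If $q$ is a power of two, a Hadamard basis gives $\alpha_q\ge\sqrt q/2$. Direct sums with $\mathbb Z$ then give the lower bound for all $q$.

Spencer's theorem [14] states that any $q$ vectors $b_j\in[-1,1]^q$ admit signs with $\|\sum\pm b_j\|_\infty\le C\sqrt q$. As in [5], it follows that coordinates in $2^{-k}\mathbb Z$ can be rounded to $2^{-k+1}\mathbb Z$ with error at most $2^{-k}C\sqrt q$. Summing over $k$ and using density proves the upper bound. □

## 3. The main results and discussions

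The index $N$ runs through an infinite subset of $\mathbb N$. Our standing assumptions are as follows.

**(H1)** The sets $U(t)$ are compact subsets of a metric space and are Hausdorff continuous in $t$. The functions $f$ and $\nabla_xf$ are continuous.

**(H2)** The pairs $(\bar x_N,\bar u_N)$ are optimal for $(P_N)$, the trajectories $\bar x_N$ are uniformly bounded, and $\bar x_N(t_1)\to\bar x$.

**(H3)** The functions $\varphi_0,\dots,\varphi_l$ and $g$ are Lipschitz near $\bar x$.

We call $\{\bar u_N\}$ *proper* if, for every $s\in\mathbb N$ and every sequence $\tau_N\in T_N$, signs can be chosen for large $N$ so that $\tau_N\pm sh_N\in T_N$ and the distance between $\bar u_N(\tau_N\pm sh_N)$ and $\bar u_N(\tau_N)$ tends to zero. Properness in the sense of [10] implies this property.

Put $J_N(t):=I+h_N\nabla_xf(\bar x_N(t),\bar u_N(t),t)$ and define the *needle vectors*

$$a_N(t,v):=J_N(t_1-h_N)\cdots J_N(t+h_N)\big[f(\bar x_N(t),v,t)-f(\bar x_N(t),\bar u_N(t),t)\big]$$

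for $t\in T_N$ and $v\in U(t)$. They are bounded by a constant $C_0>0$. Replacing $\bar u_N(t)$ by $v$ at one mesh point moves the endpoint by $h_Na_N(t,v)+o(h_N)$.

Multiplying $g$ and the tolerances by the same positive number does not change $(P_N)$. A threshold for $\delta_N/h_N$ is therefore meaningful only after a choice of units. We use the following normalization, which can always be achieved by scaling.

**(H4)** $\displaystyle\limsup_{N\to\infty,\ x\to\bar x,\ s\downarrow0}\ \sup_{t\in T_N,\ v\in U(t)}\frac{\|g(x+sa_N(t,v))-g(x)\|_\infty}{s}\le1.$

Let $W$ be the set of multipliers $w=(\lambda_0,\dots,\lambda_l,\nu)\in\mathbb R^{l+1}\times\mathbb R^q$ satisfying

$$\lambda_i\ge0\ \ (i\ge0),\qquad\lambda_i\varphi_i(\bar x)=0\ \ (i\ge1),\qquad|w|=1.$$

As in [10, (1.5) and (5.2)], the normalization involves all multipliers. Set

$$L_w:=\sum_{i=0}^l\lambda_i\varphi_i+\langle\nu,g\rangle,\qquad D:=\bigcup_{w\in W}\partial L_w(\bar x).$$

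The transversality condition is $-p_N(t_1)\in D$. For the data considered in [10], the sum rule turns it into condition (3.3) of that paper. The sum rule and the closed graph property also show that $D$ is compact and that

$$w_k\in W,\quad x_k\to\bar x,\quad\xi_k\in\partial L_{w_k}(x_k),\quad\xi_k\to\xi\quad\Longrightarrow\quad\xi\in D.\tag{3.1}$$

Let $p_N$ solve the adjoint system $p_N(t)=J_N(t)^Tp_N(t+h_N)$ with $p_N(t_1)=-\xi$. The error in the maximum condition is

$$
\begin{aligned}d_N(t,\xi)&:=\max_{v\in U(t)}H(\bar x_N(t),p_N(t+h_N),v,t)-H(\bar x_N(t),p_N(t+h_N),\bar u_N(t),t)\\&\phantom{:}=\max_{v\in U(t)}\langle-\xi,a_N(t,v)\rangle.\end{aligned}\tag{3.2}
$$

We say that *the AMP holds* if $\min_{\xi\in D}\max_{t\in T_N}d_N(t,\xi)\to0$.

Define $\kappa_{\rm Lip}(n,q)$ as the infimum of the numbers $\kappa\ge0$ such that (H1)–(H4), properness, and $\liminf\delta_N/h_N>\kappa$ together imply the AMP. Define $\kappa_{\rm sm}(n,q)$ in the same way, allowing only mappings $g$ that are strictly differentiable at $\bar x$.

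**Theorem 3.1** (tolerance thresholds). *Let $q\ge1$ and $n\ge q+2$. Then:*

1. *$\kappa_{\rm sm}(n,q)=\alpha_q$.*
2. *$\kappa_{\rm Lip}(n,q)=q/2$ if $q\le2$.*
3. *$(n-q-2)/2\le\kappa_{\rm Lip}(n,q)\le n/2$ if $q\ge3$.*

This follows from Lemma 2.1 and the next two theorems.

**Theorem 3.2** (sufficient tolerances). *Assume (H1)–(H4) and $\liminf\delta_N/h_N>\kappa_*$, where one of the following holds:*

- *(a) $g$ is strictly differentiable at $\bar x$ and $\kappa_*=\alpha_q$;*
- *(b) $q\le2$ and $\kappa_*=q/2$;*
- *(c) $\kappa_*=n/2$.*

*Then for every $\varepsilon>0$ there are a number $K$, independent of $N$, and vectors $\xi_N\in D$ such that $d_N(t,\xi_N)\le\varepsilon$ at all but at most $K$ mesh points. If $\{\bar u_N\}$ is proper, the AMP holds.*

**Theorem 3.3** (insufficient tolerances). *Let $\kappa>0$, and suppose that either*

- *(a) $n\ge q+2$ and $\kappa<\alpha_q$, or*
- *(b) $q\ge3$ and $\kappa<(n-q-2)/2$.*

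*There is a problem $(P)$ with linear cost, state-independent dynamics, and no inequality constraints, in which $g$ is quadratic in case (a) and locally Lipschitz in case (b), with the following property. If $\delta_{jN}=\delta_N\ge0$ and $\delta_N/h_N\to\kappa_0\le\kappa$ along an infinite set of indices, then along that set:*

1. *The problems $(P_N)$ have optimal controls that are constant in time, hence proper, and satisfy (H1)–(H4).*
2. *There is $c_0>0$ such that, for large $N$, every optimal control and every $\xi\in D$ give $d_N(t,\xi)\ge c_0$ at no fewer than $c_0N$ mesh points.*
3. *The optimal values of $(P_N)$ converge to a number strictly larger than the value of $(P)$.*

**Corollary 3.4** (necessity of consistency). *Fix $q\ge3$. A tolerance sequence $\{\delta_N\}$ guarantees the AMP in all state dimensions, under (H1)–(H4) and properness, if and only if $\delta_N/h_N\to\infty$.*

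*Proof.* Sufficiency is Theorem 3.2(c). If a subsequence of $\delta_N/h_N$ has a finite limit, apply Theorem 3.3(b) with $n$ large. □

**Remark 3.5.** Condition (1.1) is unaffected by scaling. Hence (H1)–(H3), properness, and (1.1) imply the AMP without (H4), which answers the question in [10, Remark 3.2]. We make no claim when $\liminf\delta_N/h_N$ equals the threshold.

## 4. Proof of the upper bounds

Suppose that the first assertion of Theorem 3.2 fails for some $\varepsilon>0$, and put $\gamma:=\varepsilon/4$. We shall construct feasible controls that improve on $\bar u_N$. We write $h=h_N$ and $z_N=\bar x_N(t_1)$, and we do not relabel subsequences.

The first lemma adapts the integer combinations of needle variations used in [7] and [10, Lemma 4.3].

**Lemma 4.1** (repeatable needles). *Along a subsequence, there is a matrix $A$ whose columns $a_1,\dots,a_r$ are limits of needle vectors and satisfy*

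$$\min_j\langle\xi,a_j\rangle\le-2\gamma\quad\text{for all }\xi\in D.\tag{4.1}$$

*Moreover, for each $m\in\mathbb Z^r_+$ there are controls $u_N(t)\in U(t)$ whose trajectories satisfy*

$$x_N(t_1)=z_N+hAm+o(h).\tag{4.2}$$

*Proof.* By our supposition, for each $k$ there is $N_k$ such that every $\xi\in D$ has $d_{N_k}(t,\xi)>\varepsilon$ at more than $k$ mesh points. Choose an $\varepsilon/(2C_0)$-net $\xi_1,\dots,\xi_r$ in $D$. For each $j$ and $N=N_k$, select $k$ pairs $(t,v)$ with distinct times and $\langle\xi_j,a_N(t,v)\rangle<-\varepsilon$.

Along a subsequence, the empirical distribution of these $k$ vectors converges weakly for each $j$. Take $a_j$ in the support of the limit. Then $|a_j|\le C_0$ and $\langle\xi_j,a_j\rangle\le-\varepsilon$, which gives (4.1). The number of selected vectors in any fixed neighborhood of $a_j$ tends to infinity.

Given $m$, we can therefore choose, for each $j$, $m_j$ pairs whose needle vectors tend to $a_j$, with all $\|m\|_1$ times distinct. Modify $\bar u_N$ by these pairs and put $\Delta:=x_N-\bar x_N$. Gronwall's inequality gives $\Delta=O(h)$. At the unmodified points we have, uniformly,

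$$\Delta(t+h)=J_N(t)\Delta(t)+o(h^2).$$

At each of the finitely many modified points,

$$\Delta(t+h)=J_N(t)\Delta(t)+h\big[f(\bar x_N(t),v,t)-f(\bar x_N(t),\bar u_N(t),t)\big]+O(h^2).$$

Solving this recursion gives (4.2). □

Fix $\kappa$ with $\kappa_*<\kappa<\liminf\delta_N/h_N$. For large $N$, let $c_N$ be the projection of $g(z_N)$ onto the box $\prod_j[-\delta_{jN}+\kappa h,\ \delta_{jN}-\kappa h]$. Then

$$g(z_N)\in c_N+\kappa h[-1,1]^q\subset\prod_j[-\delta_{jN},\delta_{jN}].\tag{4.3}$$

Put $\mathcal I:=\{0\}\cup\{i\ge1:\varphi_i(\bar x)=0\}$ and define

$$F_{iN}(m):=\frac{\varphi_i(z_N+hAm)-\varphi_i(z_N)}h\quad(i\in\mathcal I),\qquad G_N(m):=\frac{g(z_N+hAm)-c_N}h.$$

Only values near $\bar x$ will matter, so in these formulas we use globally Lipschitz extensions of the local data. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R^r$ to Lipschitz maps $F_i$ and $G$. Set $F:=\max_{i\in\mathcal I}F_i$.

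Both $F$ and $G$ depend only on $Am$, and $F(0)=0$. In case (a), $G$ is affine. Applying (H4) one coordinate at a time gives

$$\|G(m)-G(m')\|_\infty\le\|m-m'\|_1.\tag{4.4}$$

The next lemma uses the penalization argument familiar from subdifferential criteria for covering; see [8].

**Lemma 4.2** (covering with descent). *There is $M\ge1$ such that, for all $m\in\mathbb R^r_+$, $s\ge0$, and $y\in\mathbb R^q$, some $m'\ge m$ satisfies*

$$F(m')\le F(m)-s,\qquad G(m')=y,\qquad\|m'-m\|_1\le M\big(s+|y-G(m)|\big).$$

*Proof.* Let $\varrho_N(m')$ be the Euclidean distance from $\big((F_{iN}(m'))_{i\in\mathcal I},G_N(m')\big)$ to the convex set $(-\infty,F(m)-s]^{\mathcal I}\times\{y\}$. Let $m^N$ minimize

$$\varrho_N(m')+\gamma\sum_j(m'_j-m_j)\quad\text{over }m'\ge m.$$

Comparison with $m'=m$ gives

$$\gamma\|m^N-m\|_1\le\varrho_N(m)\le s\sqrt{l+1}+|y-G(m)|+o(1).\tag{4.5}$$

Suppose that $\varrho_N(m^N)>0$ for infinitely many $N$. Outside the convex set, the distance function is $C^1$. Its gradient has unit length and nonnegative $\mathcal I$-components, so after adding zero components it is some $w_N\in W$. Normals to $m+\mathbb R^r_+$ have nonpositive components. The optimality condition and the chain rules therefore give

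$$\xi_N\in\partial L_{w_N}(z_N+hAm^N),\qquad\langle\xi_N,a_j\rangle\ge-\gamma\quad\text{for all }j.$$

By (4.5) and (3.1), a cluster point of $\{\xi_N\}$ lies in $D$. This contradicts (4.1).

Hence $\varrho_N(m^N)=0$ for large $N$, and any cluster point of $\{m^N\}$ has the required properties. □

Only integer points are realized by (4.2), so we must round zeros of $G$.

**Lemma 4.3** (affine and scalar rounding). *Suppose that $G$ is affine or $q=1$. There is $R$ such that, for every zero $m^0\in\mathbb R^r_+$ of $G$, some $m\in\mathbb Z^r_+$ satisfies $\|m-m^0\|_1\le R$ and $\|G(m)\|_\infty\le\alpha_q$.*

*Proof.* First let $G(m)=G(0)+Bm$. By (4.4), the columns $b_j$ of $B$ lie in $[-1,1]^q$. By Lemma 4.2, $B\mathbb R^r_+=\mathbb R^q$. We may thus assume that $b_1,\dots,b_q$ are independent, and we can choose $e\ge(1,\dots,1)$ with $Be=0$.

For $T\in\mathbb N$, put $m^1:=\lfloor m^0+Te\rfloor$. Then $\|G(m^1)\|_\infty\le r$. By the definition of $\alpha_q$, there is $k\in\mathbb Z^q$ with

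$$\Big\|G(m^1)+\sum_{j=1}^qk_jb_j\Big\|_\infty\le\alpha_q.$$

The norm $\|k\|_\infty$ has a bound independent of $m^0$ and $T$. Fix $T$ above that bound. Then $m:=m^1+(k,0)$ is nonnegative and has the required properties.

Now let $q=1$. Lemma 4.2 gives points within distance $Mr$ of $m^0$ at which $G=r$ and $G=-r$. By (4.4), rounding them to nearest integer points preserves the signs of $G$. Join the rounded points by a shortest lattice path. Some edge of this path contains a zero of $G$, and $|G|\le1/2=\alpha_1$ at one of its endpoints. □

**Lemma 4.4** (planar rounding). *Suppose that $q=2$. There is $R$ such that, for every zero $m^0\in\mathbb R^r_+$ of $G$, some $m\in\mathbb Z^r_+$ satisfies $\|m-m^0\|_1\le R$ and $\|G(m)\|_\infty\le1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $|G(m)-G(m')|\le2\|m-m'\|_1$. Put $\rho:=4r$, fix integers

$$J>(64M+1)^r,\qquad T\ge8M\rho J+1,$$

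and let $Q:=\lfloor m^0\rfloor+[0,T]^r$. It suffices to find the required point in $Q$. Suppose instead that $\|G\|_\infty>1$ at all integer points of $Q$.

*Step 1: a continuous argument of $G$.* Divide $Q$ into unit cubes, and let $S$ be the union of their faces of dimension at most two. Each point of $S$ is within $\ell_1$-distance $1$ of a vertex, so $G$ has no zero on $S$ by (4.4). As the two-skeleton of a contractible complex, $S$ is simply connected. Hence $G$ has a continuous argument $\theta\colon S\to\mathbb R$.

Let $\Omega:=\{m\in Q:|G(m)|\ge\rho\}$. For $m\in\Omega$, consider the integer points $k\in Q$ with $\|k-m\|_\infty\le1$ and the edges between them. They form a connected graph, on which

$$|G-G(m)|\le2r\le|G(m)|/2.$$

There is therefore a unique argument $\Theta(m)$ of $G(m)$ such that $|\Theta(m)-\theta(k)|\le\pi/6$ for all these $k$.

Two points $m,m'\in\Omega$ with $\|m-m'\|_1\le1/2$ share such a point $k$. Consequently

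$$\Theta(m')-\Theta(m)=\operatorname{Arg}\big(G(m')/G(m)\big),\tag{4.6}$$

where $\operatorname{Arg}$ is the principal argument. In particular, $\Theta$ is continuous on $\Omega$.

*Step 2: many points with different arguments.* By Lemma 4.2, choose $m^*\ge m^0$ with $G(m^*)=\rho$ and $\|m^*-m^0\|_1\le M\rho$. For $j=1,\dots,J$, consider the path that starts at $\rho$, goes $j$ times counterclockwise around the circle $|z|=\rho$, and then follows the real axis to $J\rho$.

Divide this path into arcs of length at most $1/(2M)$. Starting from $m^*$, apply Lemma 4.2 with $s=0$ to their endpoints in succession. The points obtained are all at least $m^0$ and within $\ell_1$-distance $(2\pi+1)M\rho J\le8M\rho J$ of $m^0$. They therefore lie in $\Omega$. By (4.6), the last point $m^{(j)}$ satisfies

$$G(m^{(j)})=J\rho,\qquad\Theta(m^{(j)})=\Theta(m^*)+2\pi j.$$

*Step 3: volume comparison.* Suppose that $\|m^{(i)}-m^{(j)}\|_1\le J\rho/4$. On the segment between these points we have $|G-J\rho|\le J\rho/2$. The segment thus lies in $\Omega$, and $\Theta$ varies on it by at most $\pi/3$. This forces $i=j$.

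Hence the $J$ balls of $\ell_1$-radius $J\rho/8$ centered at the points $m^{(j)}$ are disjoint. They lie in a ball of radius $(8M+1/8)J\rho$. Comparing volumes gives $J\le(64M+1)^r$, a contradiction. □

**Completing the proof of Theorem 3.2.** For every $s>0$, Lemma 4.2 gives $m^0\ge0$ with $F(m^0)\le-s$ and $G(m^0)=0$.

In cases (a) and (b), Lemmas 4.3 and 4.4 provide $m\in\mathbb Z^r_+$ with $\|G(m)\|_\infty\le\kappa_*$, at a distance from $m^0$ bounded independently of $s$. In case (c), Carathéodory's theorem for cones allows us to assume that $m^0$ has at most $n$ nonzero components, without changing $Am^0$. Rounding to nearest integers then gives $\|m-m^0\|_1\le n/2$, and (4.4) gives the same conclusion.

Since $F$ is Lipschitz, a large $s$ yields in every case

$$m\in\mathbb Z^r_+,\qquad F(m)<0,\qquad\|G(m)\|_\infty<\kappa.\tag{4.7}$$

For large $N$, the trajectories in (4.2) then satisfy

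$$\varphi_i(x_N(t_1))<\varphi_i(z_N)\quad(i\in\mathcal I),\qquad\|g(x_N(t_1))-c_N\|_\infty<\kappa h.$$

The remaining inequality constraints hold because they are strict at $\bar x$. By (4.3), these trajectories are feasible, and their cost is below the optimal value. This contradiction proves the first assertion.

Now let $\{\bar u_N\}$ be proper, and take $K$ and $\xi_N$ from the first assertion. Suppose that $d_N(\tau_N,\xi_N)>2\varepsilon$ along a subsequence. For $s=1,\dots,K+1$, choose the point $\tau_N\pm sh$ given by properness. At these points the state and the adjoint differ by $O(h)$ from their values at $\tau_N$. By (H1) and uniform continuity on compact sets,

$$d_N(\tau_N\pm sh,\xi_N)-d_N(\tau_N,\xi_N)\to0.$$

This produces $K+1$ exceptional points, which is impossible. Hence $\max_td_N(t,\xi_N)\le2\varepsilon$ for large $N$, and the AMP holds. □

## 5. Problems with insufficient tolerances

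We first turn a covering radius into a counterexample.

**Lemma 5.1** (from lattices to control problems). *Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$, and let $b_1,\dots,b_d$ be a basis. Suppose that $\Gamma\colon\mathbb R^d\to\mathbb R^q$ is Lipschitz and linearly open, and that*

$$\|\Gamma(x)\|_\infty=\|x\|_*,\qquad\|\Gamma(x+sb_j)-\Gamma(x)\|_\infty\le|s|\tag{5.1}$$

*for all $x,s,j$. Let $\mu$ be the covering radius, in $\|\cdot\|_*$, of the lattice $\Lambda$ generated by the $b_j$. Then there is a problem in $\mathbb R^{d+2}$ for which assertions 1–3 of Theorem 3.3 hold whenever $\kappa<\mu$.*

*Proof.* Take a point farthest from $\Lambda$ and subtract a nearest lattice point. This gives $c$ with $\|c\|_*=\operatorname{dist}(c,\Lambda)=\mu$. By the triangle inequality,

$$\operatorname{dist}(yc,\Lambda)=\|yc\|_*=y\mu\quad\text{for }0\le y\le1.\tag{5.2}$$

On the time interval $[0,1]$, consider the problem

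$$
\begin{cases}\text{minimize }-y(1)\ \text{ subject to}\\ \dot x=u\in\{0,\pm b_1,\dots,\pm b_d\},\quad\dot y=v\in[0,1],\quad\dot z=1-2t,\\ x(0)=0,\quad y(0)=z(0)=0,\\ \Gamma\big(x(1)-y(1)z(1)c\big)=0.\end{cases}\tag{5.3}
$$

In continuous time $z(1)=0$, and the optimal value is $-1$. For the Euler scheme,

$$z_N(1)=h\sum_{j=0}^{N-1}(1-2jh)=h,\qquad x_N(1)\in h\Lambda.$$

By (5.1) and (5.2), feasibility implies $y_N(1)\le\delta_N/(\mu h)$. For large $N$ this bound is less than $1$, and it is attained by the constant control $u=0$, $v=\delta_N/(\mu h)$. The optimal values thus tend to $-\bar y$, where $\bar y:=\kappa_0/\mu<1$. This proves assertion 3.

Feasibility also gives $x_N(1)=O(h)$, so all optimal endpoints tend to $(0,\bar y,0)$. For the constant optimal control, the needle vectors are $(u,v-\bar v_N,0)$. By (5.1), the quotient in (H4) at a point $(x,y,z)$ is at most $1+O(|z|)$. This proves assertion 1.

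Now take any optimal control and any $\xi\in D$, with multipliers $\lambda_0^2+|\nu|^2=1$. Since $z=0$ at the limiting point, the chain rule and (2.1) give

$$\xi=(\xi^x,-\lambda_0,\xi^z),\qquad\xi^x\in\partial\langle\nu,\Gamma\rangle(0),\qquad|\xi^x|\ge|\nu|/M.$$

Summing (3.2) over the mesh yields

$$h\sum_{t\in T_N}d_N(t,\xi)=\max_j|\langle\xi^x,b_j\rangle|+\langle\xi^x,\bar x_N(1)\rangle+\lambda_0\big(1-\bar y_N(1)\big).$$

The first term on the right is at least a fixed positive multiple of $|\nu|$, the second is $O(h)$, and $1-\bar y_N(1)\to1-\bar y>0$. The sum is therefore at least some $c_1>0$ for large $N$, uniformly in $\xi$ and in the optimal control.

The errors $d_N(t,\xi)$ are bounded by a constant $C_1$. Hence at least $c_1N/(2C_1)$ of them are no smaller than $c_1/2$. This proves assertion 2. □

To obtain dependence on the dimension, we need a mapping into $\mathbb R^3$ that preserves the $\ell_1$-norm of many variables and is nevertheless linearly open. Its main ingredient is the cone over the classical Hopf fibration:

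$$\chi\colon\mathbb C^2\to\mathbb C\times\mathbb R=\mathbb R^3,\qquad\chi(Z):=\frac{\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big)}{|Z|},\qquad\chi(0):=0,$$

where $Z=(z_1,z_2)$. This mapping is Lipschitz, surjective, and positively homogeneous. It is a submersion away from the origin, and it satisfies $|\chi(Z)|=|Z|$ and $\chi(e^{i\theta}Z)=\chi(Z)$.

The key point is that $\chi$ remains linearly open on a set that is bi-Lipschitz equivalent to a closed half-space.

**Lemma 5.2** (restriction of the Hopf map). *Put $\omega(Z):=|\operatorname{Im}z_1|+|z_2|-\operatorname{Re}z_1$ and $X:=\{Z:\omega(Z)\ge0\}$. Then $\chi\colon X\to\mathbb R^3$ is linearly open.*

*Proof.* By homogeneity and compactness of the unit sphere, the unrestricted mapping is linearly open at all nonzero points with one constant $M_0$. This handles the points where $\omega>0$.

Every $y$ has a preimage of norm $|y|$, which can be rotated so that $\operatorname{Re}z_1\le0$ and then lies in $X$. This handles the origin.

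Let $Z\ne0$ and $\omega(Z)=0$. Then $\operatorname{Re}z_1\ge|Z|/\sqrt2$. For $y$ near $\chi(Z)$, choose $Z'$ with $\chi(Z')=y$ and

$$e:=|Z'-Z|\le M_0|y-\chi(Z)|.$$

We have $\omega(Z')\ge-2e$. Rotate $Z'$ along its fiber through the angle $4e/|Z|$, in the direction that increases $|\operatorname{Arg}z_1|$. During the rotation, $|z_2|$ is constant and $\omega$ increases at the rate $\operatorname{Re}z_1+|\operatorname{Im}z_1|$. For small $e$, this rate is at least $|Z|/2$. The rotated point therefore lies in $X$. It is a preimage of $y$ within distance $9e$ of $Z$. □

**Lemma 5.3** (an open mapping that preserves the norm). *For every $k\ge1$ and $\eta>0$ there is a Lipschitz, linearly open mapping $\Gamma_0\colon\mathbb R^k\times\mathbb R\times\mathbb C\to\mathbb R^3$ such that*

$$\|\Gamma_0(x,\beta,\zeta)\|_\infty=\|x\|_1+|\beta|+|\zeta|,\tag{5.4}$$

$$\|\Gamma_0(x,\beta,\zeta)-\Gamma_0(x',\beta,\zeta)\|_\infty\le(1+\eta)\|x-x'\|_1.\tag{5.5}$$

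*Proof.* Fix $\epsilon\in(0,1)$, put $\vartheta:=\epsilon^{1/\epsilon-1}<1$, and define

$$E(R,s):=\max\{R^\epsilon s^{1-\epsilon},\ \vartheta R\},\qquad0\le s\le R.$$

If $s>\epsilon^{1/\epsilon}R$, the first term is active. In that region $\partial_RE=\epsilon E/R$, $s\le E$, and $0\le\partial_sE\le1/\epsilon$. If $s<\epsilon^{1/\epsilon}R$, the second term is active, so $\partial_RE=E/R$ and $s\le\epsilon E$. Thus $E$ is Lipschitz and positively homogeneous, $E(s,s)=s$, and off the dividing ray

$$\epsilon\vartheta\le\partial_RE\le1,\qquad Rs\,\partial_RE\le\epsilon E^2.\tag{5.6}$$

For $\rho\ge0$, $\beta\in\mathbb R$, and $\zeta\in\mathbb C$, put

$$s:=|\beta|+|\zeta|,\qquad R:=\rho+s,\qquad Z:=\big(2s-E(R,s)+i\beta,\ \zeta\big).$$

Then $\omega(Z)=E(R,s)-s$. For fixed $(\beta,\zeta)$, this quantity increases from $0$ to $\infty$ with $\rho$, at a rate between $\epsilon\vartheta$ and $1$. Hence $(\rho,\beta,\zeta)\mapsto Z$ is a positively homogeneous bi-Lipschitz bijection of the half-space $\{\rho\ge0\}$ onto $X$. By the Cauchy–Schwarz inequality,

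$$E=2|\beta|+2|\zeta|-\operatorname{Re}z_1\le3|Z|.\tag{5.7}$$

Set $\Gamma_0(0):=0$, and otherwise define

$$\Gamma_0(x,\beta,\zeta):=R\,\frac{\chi(Z)}{\|\chi(Z)\|_\infty}\quad\text{with }\rho=\|x\|_1.$$

Identity (5.4) is immediate. The mapping $\Gamma_0$ is the composition of the following five mappings:

1. $(x,\beta,\zeta)\mapsto(\|x\|_1,\beta,\zeta)$, onto the half-space;
2. the bijection of the half-space onto $X$ just constructed;
3. the radial rescaling $Z\mapsto RZ/|Z|$ of $X$;
4. the restricted Hopf map $\chi\colon X\to\mathbb R^3$;
5. the radial rescaling $y\mapsto|y|\,y/\|y\|_\infty$ of $\mathbb R^3$.

The first is Lipschitz and linearly open as a mapping onto the half-space. The third and fifth are bi-Lipschitz bijections, because their scaling factors are Lipschitz functions of the direction, bounded away from $0$ and $\infty$. By Lemma 5.2, $\Gamma_0$ is therefore Lipschitz and linearly open.

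It remains to prove (5.5). Fix $(\beta,\zeta)$. Only $\operatorname{Re}z_1$ depends on $\rho$, so (5.6) and (5.7) give, for almost every $\rho$,

$$R\left|\frac{\partial}{\partial\rho}\frac Z{|Z|}\right|=R\,\partial_RE\,\frac{\sqrt{\beta^2+|\zeta|^2}}{|Z|^2}\le\frac{9Rs\,\partial_RE}{E^2}\le9\epsilon.$$

Let $L_0$ be a Lipschitz constant of $\chi/\|\chi\|_\infty$ on the unit sphere. It does not depend on $k$ or $\epsilon$. As a function of $\rho$, the mapping $R\chi(Z)/\|\chi(Z)\|_\infty$ then has Lipschitz constant at most $1+9L_0\epsilon$ in the norm $\|\cdot\|_\infty$. Choosing $9L_0\epsilon\le\eta$ proves (5.5). □

**Completing the proof of Theorem 3.3.** In case (a), choose a basis in $[-1,1]^q$ whose lattice has covering radius greater than $\kappa$. Apply Lemma 5.1 with $d=q$, $\Gamma(x)=x$, and $\|\cdot\|_*=\|\cdot\|_\infty$. The constraint in (5.3) is quadratic. If $n>q+2$, add constant state variables.

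In case (b), put $k:=n-q-2\ge1$ and choose $\eta>0$ with $k/(2(1+\eta))>\kappa$. On $\mathbb R^k\times\mathbb R\times\mathbb C\times\mathbb R^{q-3}=\mathbb R^{n-2}$, define

$$\Gamma(x,\beta,\zeta,x''):=\big(\Gamma_0(x,\beta,\zeta),\,x''\big).$$

This mapping is Lipschitz and linearly open. By (5.4), $\|\Gamma\|_\infty$ is the norm

$$\|(x,\beta,\zeta,x'')\|_*:=\max\{\|x\|_1+|\beta|+|\zeta|,\ \|x''\|_\infty\}.$$

For $j\le k$, let $b_j$ be the $j$th coordinate vector divided by $1+\eta$. For $j>k$, let $b_j$ be a sufficiently small positive multiple of the $j$th coordinate vector. Then (5.1) holds by (5.5).

The point $\frac12(b_1+\dots+b_k)$ is at distance $k/(2(1+\eta))>\kappa$ from the lattice. Hence $\mu>\kappa$, and Lemma 5.1 completes the proof. □

## 6. Convexified transversality

The growth with $n$ disappears if the limiting subdifferential is replaced by Clarke's generalized gradient, which is its convex hull [3]. Put $D^c:=\bigcup_{w\in W}\operatorname{co}\partial L_w(\bar x)$.

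**Proposition 6.1** (a bound independent of the dimension). *Assume (H1)–(H4) and*

$$\liminf\delta_N/h_N>\kappa_*:=\sqrt{\tfrac12\,q\ln(2q)}.$$

*Then both conclusions of Theorem 3.2 hold with $D^c$ in place of $D$.*

*Proof.* Repeat Section 4 with the compact set $D^c\supset D$. Now (4.1) holds on $D^c$, and Lemma 4.2 is unchanged. To reach (4.7), it suffices to find, within a uniformly bounded distance of any zero $m^0\ge0$ of $G$, a point $m\in\mathbb Z^r_+$ with $\|G(m)\|_\infty<\kappa$.

Clarke's directional derivative is

$$\psi^\circ(\bar x;a):=\limsup_{x\to\bar x,\ s\downarrow0}\frac{\psi(x+sa)-\psi(x)}s=\max_{\xi\in\operatorname{co}\partial\psi(\bar x)}\langle\xi,a\rangle.$$

For each unit vector $\nu\in\mathbb R^q$, (4.1) and the minimax theorem give a point $e$ of the unit simplex in $\mathbb R^r$ with $\langle\nu,g\rangle^\circ(\bar x;Ae)\le-2\gamma$. This expression is continuous in $\nu$ and convex in $e$. A partition of unity thus gives a smooth choice $e(\nu)$ with bound $-\gamma$. By the definition of $G$,

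$$\langle\nu,G(m^0+se(\nu))\rangle\le-\gamma s\quad\text{for }s\ge0.\tag{6.1}$$

Fix $s>r\sqrt q/\gamma$. On the unit ball of $\mathbb R^q$, define the Lipschitz mapping $P(y):=m^0+s|y|\,e(y/|y|)$, with $P(0):=m^0$.

We push $P$ into the $q$-skeleton of the unit cubical subdivision of $\mathbb R^r_+$, treating the faces in decreasing order of dimension. In each face of dimension greater than $q$, project radially onto the boundary from an interior point missed by the current image. Such a point exists because the image is a Lipschitz image of a $q$-dimensional ball. We obtain a Lipschitz mapping $\widetilde P$ such that $P(y)$ and $\widetilde P(y)$ always lie in a common unit cube.

Let $\widetilde G$ be the multilinear interpolation of the values of $G$ at integer points. By (4.4), $\|\widetilde G(\widetilde P(y))-G(P(y))\|_\infty\le r$. Hence (6.1) gives $\langle y,\widetilde G(\widetilde P(y))\rangle<0$ on the unit sphere. By Brouwer's theorem, $\widetilde G\circ\widetilde P$ has a zero.

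Consequently, some face of dimension at most $q$ has a random vertex $m$, with independent coordinates, for which $\mathbb E\,G(m)=0$. All vertices of this face are within $\ell_1$-distance $s+r$ of $m^0$.

McDiarmid's inequality [6] states that a function of at most $q$ independent variables, which changes by at most $1$ when one variable changes, deviates from its mean by $\kappa$ or more with probability at most $2e^{-2\kappa^2/q}$. By (4.4), it applies to each component of $G$. Since $2qe^{-2\kappa^2/q}<1$, some vertex satisfies $\|G(m)\|_\infty<\kappa$. □

The smooth examples of Theorem 3.3(a) also apply to $D^c$. For $n\ge q+2$, the threshold for the convexified principle therefore lies between $\sqrt{q/8}$ and $\sqrt{q\ln(2q)/2}$. We do not know whether the logarithm is needed.

## References

[1] W. Banaszczyk and S.J. Szarek, Lattice coverings and Gaussian measures of $n$-dimensional convex bodies. *Discrete Comput. Geom.* **17** (1997) 283–286.

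[2] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* **9** (1999) 1092–1127.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, New York (1983).

[4] R. Gabasov and F.M. Kirillova, On the extension of the maximum principle by L.S. Pontryagin to discrete systems. *Autom. Remote Control* **27** (1966) 1878–1882.

[5] L. Lovász, J. Spencer and K. Vesztergombi, Discrepancy of set-systems and matrices. *European J. Combin.* **7** (1986) 151–160.

[6] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*. Cambridge University Press (1989) 148–188.

[7] B.S. Mordukhovich, Approximate maximum principle for finite-difference control systems. *Comput. Math. Math. Phys.* **28** (1988) 106–114.

[8] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I, II*. Springer, Berlin (2006).

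[9] B.S. Mordukhovich and I. Shvartsman, The approximate maximum principle in constrained optimal control. *SIAM J. Control Optim.* **43** (2004) 1037–1062.

[10] B.S. Mordukhovich and I. Shvartsman, Approximate maximum principle for discrete approximations of optimal control systems with nonsmooth objectives and endpoint constraints. *ESAIM: COCV* **19** (2013) 811–827.

[11] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Wiley, New York (1962).

[12] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*. Springer, Berlin (1998).

[13] S. Sager, H.G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control. *Math. Program.* **133** (2012) 1–23.

[14] J. Spencer, Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289** (1985) 679–706.
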